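\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\pd}{p_{\mathsf{data}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\zh}{\widehat{\zeta}}
\newcommand{\zb}{\overline{\zeta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Sharp Wasserstein Rate of the Probability Flow ODE Sampler\\ on Low-Dimensional Data}
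\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On data of intrinsic dimension $k$, the probability flow ODE sampler (DDIM) has total variation error $\Ot(k/T)$ after $T$ steps. It has been unclear whether the linear dependence on $k$ is necessary, especially in Wasserstein distance, which ignores errors at fine scales. We show that it is. For every $\delta>0$, every large $T$ and every $T$-step noise schedule, we construct a distribution on the unit ball, of intrinsic dimension at most $T^{1+\delta}$, on which the sampler with exact scores misplaces a constant fraction of the mass by a constant distance. The sampler therefore needs $k^{1-o(1)}$ steps, although $\Ot(\sqrt k)$ score evaluations suffice for other samplers. Combined with an upper bound that is free of the ambient dimension, this identifies its minimax $\W_1$ rate as $k/T$, up to a factor $T^{o(1)}$, when $k$ is measured by the rate--distortion function. The proof shows that discretization leaves a microscopic imprint of the time grid on one coordinate, and that the flow itself can magnify this imprint until it decides which mode is generated.
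\end{abstract}

\setcounter{tocdepth}{2}\tableofcontents

\section{Introduction}

Diffusion models generate data by undoing a process that adds noise \citep{ho,songsde}. A forward process $X_0\to X_1\to\cdots\to X_T$ turns a sample $X_0\sim\pd$ in $\R^d$ into nearly Gaussian noise. A reverse process $Y_T\to\cdots\to Y_0$ starts from noise and uses the score functions of the forward process to return to $\pd$. The reverse steps are random in the DDPM sampler \citep{ho} and deterministic in the probability flow ODE sampler, also called DDIM \citep{songddim}. Each step costs one network evaluation, so the main question for the theory is how large $T$ has to be.

For general targets, a number of steps nearly linear in $d$ is sufficient \citep{benton,lisharp}. Image data appear to have a much smaller intrinsic dimension $k$ \citep{pope}, and \citet{liyan} showed that DDPM benefits from such structure automatically. \citet{tangyan} and, independently, \citet{liang} proved the same for the probability flow ODE sampler, with the rate $\Ot(k/T)$ in total variation (TV). \citet{tangyan} closed by asking whether this rate is optimal, and what the sharp adaptive rate is in Wasserstein distance.

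There are good reasons to hope for better than $k/T$. On Gaussian targets the error is $\Ot(\sqrt k/T)$. The query lower bound of \citet{xun} is only the square root of the dimension, and it has recently been matched by samplers with adaptive step sizes and rejection steps \citep{settling,wangzhang}. Moreover, TV penalizes errors at arbitrarily small scales, so even a TV lower bound would leave open that about $\sqrt k$ steps give samples that are accurate in Wasserstein distance.

\paragraph{Our contributions.}
We rule this out. For every schedule, the sampler with exact scores needs $k^{1-o(1)}$ steps in the worst case to reach a small constant Wasserstein error on the unit ball (Theorem~\ref{thm:lower}). We also prove an upper bound in terms of the rate--distortion function (Theorem~\ref{thm:upper}). The two results determine the minimax rates in $\W_1$ and $\W_2$ up to $T^{o(1)}$ (Corollary~\ref{cor}).

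The difficulty in the lower bound is that the numerical error we can force is tiny: it displaces one normalized coordinate by about $T^{-1/2}$. Magnifying that coordinate directly requires dividing the noise level by $\sqrt T$, which leads back to the bound $\sqrt k$. Our main new tool is a target whose flow performs the same magnification while the noise level drops by an arbitrarily small power of $T$.

\section{Set-up}

\paragraph{Forward process.}
A \emph{schedule} is any sequence $\alpha_1,\dots,\alpha_T\in(0,1)$. With $\ab_t=\prod_{i\le t}\alpha_i$, the forward marginals are those of $X_t=\sqrt{\ab_t}X_0+\sqrt{1-\ab_t}\,Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $X_0$.

\paragraph{Score functions.}
We use the exact scores $s_t^\star=\nabla\log p_{X_t}$ throughout. The posterior of $X_0$ given $aX_0+Z=y$, and its mean, are
\[
\pi_{a,y}(\mathrm dx)\propto\exp\big(a\ip xy-a^2|x|^2/2\big)\,\pd(\mathrm dx),\qquad m(a,y)=\int x\,\pi_{a,y}(\mathrm dx).
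\]

\paragraph{Probability flow ODE.}
The sampler of \citet{songddim}, analyzed by \citet{tangyan}, is
\[
Y_{t-1}=\frac{Y_t+\eta_t^\star s_t^\star(Y_t)}{\sqrt{\alpha_t}},\qquad \eta_t^\star=1-\ab_t-\sqrt{(1-\ab_t)(\alpha_t-\ab_t)}\qquad(t=T,\dots,1).
\]
We start it from $Y_T\sim\mathcal N(0,(1-\ab_T)I_d)$, which is within TV distance $O(\sqrt d\,\ab_T)$ of $\mathcal N(0,I_d)$. For $t=T+1-i$, put $a_i=\sqrt{\ab_t/(1-\ab_t)}$, $y_i=Y_t/\sqrt{1-\ab_t}$ and $\Delta_i=a_{i+1}-a_i$. By Tweedie's formula the sampler becomes
\begin{equation}\label{eq:ddim}
y_1=Z\sim\mathcal N(0,I_d),\qquad y_{i+1}=y_i+\Delta_i\,m(a_i,y_i),\qquad Y_0=m(a_T,y_T).
\end{equation}
A schedule is thus an arbitrary grid $0<a_1<\dots<a_T$. We call $Z$ the \emph{seed}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_j$ for the standard basis vectors, $\varphi$ for the standard normal density and $x_+=\max(x,0)$. The Wasserstein distance of order $q$ is $\W_q$, and mutual information is $\mathsf I$. The support of $\pd$ is $\mathcal X$, with $\varepsilon$-covering number $N_\varepsilon(\mathcal X)$. The symbol $\Ot$ hides logarithmic factors.

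\section{Main results}\label{sec:main}

Wasserstein distances depend on the scale of the data, which we fix as follows.

\begin{assumption}\label{as}
The support $\mathcal X$ lies in the unit ball of $\R^d$.
\end{assumption}

\begin{definition}[Intrinsic dimension]
The support has intrinsic dimension at most $k$ if $\log N_\varepsilon(\mathcal X)\le k\log(3/\varepsilon)$ for all $\varepsilon\in(0,1]$. The rate--distortion function of $\pd$ is $R(D)=\inf\{\mathsf I(X_0;X'):\E|X_0-X'|^2\le D\}$.
\end{definition}

The first notion implies the covering assumption of \citet{tangyan}. The second is its average-case counterpart: $R(\varepsilon^2)\le\log N_\varepsilon(\mathcal X)$, and $R$ stays small for data that are only close to a low-dimensional set in mean square. Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\delta\in(0,1)$, $T\ge T_0(\delta)$ and $p\in[T^{-2},1/2]$. For every schedule with at most $T$ steps there is a target satisfying Assumption~\ref{as}, with $d\le T^{60}$, intrinsic dimension at most $T^{1+\delta}$ and $\PP(X_0\ne0)\le p$, such that every coupling of $X_0\sim\pd$ with the output $Y_0$ of \eqref{eq:ddim} satisfies
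\[
\PP\big(|X_0-Y_0|\ge1/4\big)\ge cp .
\]
In particular, $\W_q(\pd,p_{Y_0})\ge(cp)^{1/q}/4$ for all $q\ge1$.
\end{theorem}

It is complemented by an upper bound.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as} holds and $T\ge3$. Let $(a_i)$ be geometric, with $a_1=1/T$ and $a_T\in[1,T]$. For all $q\in[1,2]$ and $D>0$, and a universal constant $C$,
\[
\W_q(\pd,p_{Y_0})\le\sqrt{D+\frac{2R(D)}{a_T^2}}+C\Big(\frac{(1+R(D)+a_T^2D)\log T}{T}\Big)^{1/q}.
\]
\end{theorem}

Let $\mathcal E_q(T,k,D)$ be the infimum, over $T$-step schedules, of the supremum of $\W_q(\pd,p_{Y_0})$ over all $d$ and all targets that satisfy Assumption~\ref{as} and $R(D)\le k$.

\begin{corollary}\label{cor}
Let $\delta\in(0,1)$, $T\ge T_0(\delta)$, $1\le k\le T$ and $T^{-2}\le D\le1$. For universal constants $c,C>0$,
\[
\frac{ck}{T^{1+\delta}}\le\mathcal E_1(T,k,T^{-2})\le\frac{Ck\log T}{T},\qquad
c\Big(D+\frac{k}{T^{1+\delta}}\Big)\le\mathcal E_2(T,k,D)^2\le C\Big(D+\frac{k\log T}{T}\Big).
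\]
The upper bounds are attained by schedules that depend only on $T$.
\end{corollary}

The proofs are given in Sections~\ref{sec:lower} and~\ref{sec:upper}. We first record three consequences.
\begin{itemize}
\item \textit{The iteration complexity is $k^{1+o(1)}$.} Take $p=1/2$ in Theorem~\ref{thm:lower}. For supports of intrinsic dimension $k$, a small constant $\W_1$ error requires $k^{1-o(1)}$ steps, and $O(k\log^2k)$ steps suffice by Theorem~\ref{thm:upper}. No choice of schedule improves the exponent.
\item \textit{The linear dependence on $k$ in TV is also necessary.} The optimal denoiser at level $a_T$ has mean squared error at most $d/a_T^2$. Hence the target in Theorem~\ref{thm:lower} satisfies $\TV(p_{X_1},p_{Y_1})\ge cp-16d/a_T^2$. For the schedule of \citet{tangyan}, both the last term and the difference in initialization are negligible.
\item \textit{A quadratic gap to optimal samplers.} With exact scores, the sampler of \citet[Theorem 1.1]{settling} reaches any constant Wasserstein accuracy on these targets with $\Ot(\sqrt k)$ evaluations. The obstruction thus comes from the update rule \eqref{eq:ddim} and not from the information in the scores.
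\end{itemize}

We next compare with earlier work. The lower bounds for this sampler that we know of concern a single step with other coefficients \citep{liang}, or the order in $T$ on Gaussian targets \citep{jiao}. Existing Wasserstein upper bounds obtained by coupling either assume control of the posterior covariance \citep{vardanyan} or carry a factor exponential in the signal-to-noise ratio \citep{beyler,hiro}. Theorem~\ref{thm:upper} is the easier half of our result. Its proof starts from the Jensen and determinant argument of \citet{tangyan}, and it is a deterministic counterpart of the rate--distortion bounds of \citet{aghapour}.

The lower bound borrows several ingredients. That a large codebook is resolved only in a narrow window of noise levels underlies \citet{biroli} and \citet{xun}, and \citet{settling} describe the much shorter burst within that window. Hiding a signal in high-order moments is a standard device \citep{dks}. The non-commutativity of Gaussian probability flows was exploited by \citet{tanana}. The magnification scheme of Lemmas~\ref{lem:tune} and~\ref{lem:read} is, to our knowledge, new.

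\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Fix an integer $n\ge6/\delta$ and set
\[
L=\log T,\qquad\Lambda=T^{1/(2n)}.
\]
We take $T$ large in terms of $n$. Constants in $O(\cdot)$, and the power of $L$ in $\Ot(\cdot)$, may depend on $n$. We use $T$ only as an upper bound on the number of steps, and write $a_T$ for the last level. Halving the data and doubling the levels leaves the iterates in \eqref{eq:ddim} unchanged. It therefore suffices to construct a target in the ball of radius $2$, with $1/4$ replaced by $1/2$.

\subsection{Step 1: preliminaries}

We work in a space $\R^{d_0}$ of exponential dimension and project afterwards. A \emph{perturbed run} for a target $\mu$ is a sequence $y_1=Z$, $y_{i+1}=y_i+\Delta_im_i$, where each $m_i$ ($i\le T$) is the mean of a probability measure $\widetilde\pi_i$ with
\begin{equation}\label{eq:pert}
\big|\log(\mathrm d\widetilde\pi_i/\mathrm d\pi_{a_i,y_i})\big|\le T^{-20}(1+a_i^2).
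\end{equation}

\begin{lemma}\label{lem:embed}
Let $\log d_0\le T^2$, and let $\mu$ be supported on $\{x\in\R^{d_0}:|x|\le1.9,\ \|x\|_1\le T\}$. Let $\mathcal S$ be a subset of its support with $\mu(\mathcal S)\ge1-p_1$. Suppose that, on a set of seeds of probability at least $p_2$, every perturbed run has $\mathrm{dist}(m_T,\mathcal S)\ge3/4$. Then some linear image of $\mu$ in dimension $d=T^{60}$ lies in the ball of radius $2$ and satisfies $\PP(|X_0-Y_0|\ge1/2)\ge p_2-p_1-T^{-4}$ under every coupling.
\end{lemma}
\begin{proof}See Appendix~\ref{app:embed}.\end{proof}

For $L\le\beta\le T$, a \emph{cloud of level $\beta$} is a block of $M'=\lceil e^{\beta^2/2}\rceil$ coordinates in which the data take values in $\{0,e_1,\dots,e_{M'}\}$. With probability at least $1-T^{-5}$, its seeds satisfy
\begin{equation}\label{eq:maxseed}
\max\nolimits_jZ_j\le\beta+5L/\beta .
\end{equation}
Call step $i$ \emph{quiet} if all cloud coordinates of $m_i$ are at most $e^{-L^2/4}$. These coordinates are nonnegative with sum at most one, so the cloud block of $m_i$ then has norm at most $e^{-L^2/8}$. Suppose \eqref{eq:maxseed} holds and all steps before $i$ are quiet. Then $0\le y_{i,j}-Z_j\le e^{-L^2/4}a_i$, and
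\begin{equation}\label{eq:cloud}
\frac1{M'}\exp\Big(a_iy_{i,j}-\frac{a_i^2}2+T^{-20}(1+a_i^2)\Big)\le\exp\big(6L-0.4(a_i-\beta)^2\big).
\end{equation}
Indeed, with $x=|a_i-\beta|$, the logarithm of the left side is at most $5L+5x-x^2/2+2T^{-20}(1+2\beta^2+2x^2)$.

This already handles coarse schedules. Suppose some interval $(\beta-L,\beta+L)\subset(0,5L^4\Lambda^{n+5})$ contains no level. Take $\mu=(1-p)\delta_0+p\,\mathrm{Unif}\{e_1,\dots,e_{M'}\}$. Then $\widetilde\pi_i(e_j)$ is at most the left side of \eqref{eq:cloud}, so by induction every step is quiet. Lemma~\ref{lem:embed}, with $\mathcal S=\{e_1,\dots,e_{M'}\}$, $p_1=1-p$ and $p_2=1-T^{-5}$, proves the theorem, since $\log(M'+1)\le T^{1+\delta}$.

From now on no such interval exists. The rescaled levels $a_i^\circ=a_i/L^4$ then satisfy
\begin{equation}\label{eq:mesh}
a^\circ_1\le L^{-2},\qquad a_T^\circ>4\Lambda^{n+5},\qquad a^\circ_{i+1}-a^\circ_i\le L^{-2}\ \text{ whenever }a_i^\circ\le4\Lambda^{n+5}.
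\end{equation}

\subsection{Step 2: a target that records the time grid}

In this step, and in Appendices~\ref{app:tune}--\ref{app:read} and~\ref{app:tech}, the symbols $a_i$ and $\Delta_i$ refer to the rescaled grid.

\paragraph{Construction.}
Pack $[\Lambda^{n+2},2\Lambda^{n+2}]$ with disjoint intervals of length $3L$. Pick one with the fewest grid points, and let $b$ be a grid point nearest its center. Since $T=\Lambda^{2n}$,
\begin{equation}\label{eq:count}
\#\{i:|a_i-b|\le L\}\le8Lb/\Lambda^4 .
\end{equation}
Set $B=b\Lambda^2$, $A=b\Lambda^3$, $N=\lceil b^2\rceil$ and $M=\lceil be^{b^2/2}\rceil$. Note that $2L^4A\le T$. The \emph{window} is the set of indices $i$ with $b-L\le a_i<b+2$, and $i_0$ is the first index after it.

Let $\Gamma$ be a $3\times2$ matrix with rows $\gamma_0,\gamma_1,\gamma_2$ and $\|\Gamma\|=O(1)$, to be chosen below. Let $H_1,H_2$ be the orthonormal Hermite polynomials of degrees $n_1=n$ and $n_2=n+1$. Draw $\zeta$ from $\mathcal N(0,I_2)$ conditioned on $|\zeta|\le\Lambda^{1/2}$. Independently, let $J=0$ with probability $1/2$, and otherwise let $J$ be uniform on $\{1,\dots,M\}$. The vector $X^\circ$ consists of three blocks, independent given $\zeta$.
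\begin{itemize}
\item The \emph{code block}, in $\R^M$, is $(1+\ip{\gamma_0}\zeta/B)e_J$, where $e_0=0$.
\item For $r=1,2$, the \emph{Hermite block} $r$ has $N$ independent coordinates $x/A$, where $x$ has density proportional to
\[
\varphi(x)\big(1+\theta_rH_r(x)\big)\mathbf 1\{|x|\le3L\},\qquad\theta_r=\Lambda^{n_r}\ip{\gamma_r}\zeta/\sqrt N=O(\Lambda^{-1/2}).
\]
\end{itemize}
Let $m^\circ$ be the posterior mean of $X^\circ$. An \emph{admissible run} is a sequence with $y_1=Z$ such that, whenever $a_i\le2A$,
\begin{equation}\label{eq:adm}
y_{i+1}=y_i+\Delta_i\big(\vartheta_im^\circ(a_i,y_i)+\mathrm{err}_i\big),\quad|\mathrm{err}_i|\le T^{-9},\quad\vartheta_i\in[0,1],\quad\vartheta_i=1\text{ if }a_i>\Lambda^2.
\end{equation}

\paragraph{The imprint of the grid.}
Near level $b$, the posterior switches abruptly to a single codeword $j_*$. Afterwards $y_{j_*}-a$ is approximately $b$ minus the time of the switch. In the discrete sampler that time is essentially a grid point. To make this precise, put $\eta=L^{-1/2}$. Let $\mathcal R\subset\R$ be the union, over $l$ in the window, of the intervals of radius $\Lambda^3/b+4\eta\Delta_l$ centered at $b-a_l$ and at $b-a_{l+1}$.

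\begin{lemma}\label{lem:capture}
There is a set $\mathcal G$ of seeds, of probability at least a universal constant $c_0>0$, with the following property. For each seed in $\mathcal G$ there is an index $j_*$ such that every admissible run satisfies, with $z_i=y_{i,j_*}-a_i$:
\begin{itemize}
\item[(i)] the interval of radius $\Lambda^3/(2b)$ around $z_{i_0}$ lies in $\mathcal R$;
\item[(ii)] $\PP(J\ne j_*\mid y_i,\zeta)\le e^{-b/3}$ for all $\zeta$ and all $i\ge i_0$ with $a_i\le2A$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:capture}.\end{proof}

\paragraph{Magnifying the imprint.}
After the switch, the three blocks act like three scalar observations $\lambda_r\ip{\gamma_r}\zeta+\text{noise}$ with unit noise variance, where
\[
\lambda_0=a/B,\qquad\lambda_r=(\Lambda\rho)^{n_r}\ \ (r=1,2),\qquad\rho=a/\sqrt{A^2+a^2}.
\]
The Hermite blocks gain signal much faster than any single coordinate does. We choose $\Gamma$ so that the flow transfers the initial value of the slow observation entirely to the two fast ones. Let $V_i=\mathrm{diag}(\lambda_0,\lambda_1,\lambda_2)\Gamma$ at $a=a_i$, and $P_i=I_2+V_i^\top V_i$. The sampler for this linear Gaussian model is
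\begin{equation}\label{eq:lin}
U_{i+1}=U_i+(V_{i+1}-V_i)\zh_i,\qquad\zh_i=P_i^{-1}V_i^\top U_i\qquad(i\ge i_0).
\end{equation}
Define the $2\times3$ matrices $Q_i$ by $\zh_i=Q_iU_{i_0}$. Let $\Gamma_{\mathsf f}$ consist of the last two rows of $\Gamma$.

\begin{lemma}\label{lem:tune}
There are $\Gamma$ with $\|\Gamma\|+\|\Gamma_{\mathsf f}^{-1}\|=O(1)$ and $v\in\R^2$ with $1/2\le|v|\le2$ such that $|v^\top Q_i-(1,0,0)|=O(\Lambda^{-n})$ whenever $A/2\le a_i\le2A$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:tune}.\end{proof}

Fix this $\Gamma$ and $v$. The next lemma shows that the actual sampler follows the linear model closely enough.

\begin{lemma}\label{lem:read}
For every admissible run with seed in $\mathcal G$, and every $i$ with $A/2\le a_i\le2A$,
\[
\PP\big(|\ip v\zeta-z_{i_0}|>\Lambda^3/(2b)\ \big|\ y_i\big)\le e^{-L^2}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:read}.\end{proof}

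Let $\mathcal A$ be the event $\{\ip v\zeta\in\mathcal R\}$. The prior density of $\ip v\zeta$ at $x$ is $O(e^{-x^2/8})$, so \eqref{eq:count} gives $\PP(\mathcal A)=O(L/\Lambda+\eta)$. Together with Lemmas~\ref{lem:capture} and~\ref{lem:read}, this yields
\begin{equation}\label{eq:key}
\PP(\mathcal A)=o(1),\qquad\text{but}\qquad\PP(\mathcal A^{\mathrm c}\mid y_i)\le e^{-L^2}\ \text{ on }\mathcal G\text{ whenever }A/2\le a_i\le2A.
\end{equation}
The second statement needs \eqref{eq:adm} only for the steps before $i$, since any such initial segment extends to an admissible run.

\subsection{Step 3: bounding the Wasserstein distance}

We return to the original levels $a_i$ and put $\beta=L^4A$. Let $\mu$ be the law of the vector that equals $0$ with probability $1-p$, and otherwise equals
\[
(1,\ L^{-4}X^\circ,\ X^{\mathsf c}).
\]
We call the first coordinate the \emph{flag}. The block $X^{\mathsf c}$ is a cloud of level $\beta$. On $\mathcal A$ it is $0$. On $\mathcal A^{\mathrm c}$ it is $0$ with probability $1/L$, and otherwise a uniformly random $e_j$. Let $\mathcal S$ consist of the origin and the support points with nonzero cloud block. By \eqref{eq:key}, $\mu(\mathcal S)=1-o(p)$. We show that the sampler ends far from $\mathcal S$ with probability of order $p$.

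Let $\mathcal L(a,y)=M'^{-1}\sum_je^{ay_j-a^2/2}$, with the sum over the cloud coordinates. The variable $\mathcal L(a,Z)$ has mean $1$ and variance at most $e^{a^2}/M'$. Hence, with probability $1-o(1)$, the cloud seeds satisfy \eqref{eq:maxseed} and
\begin{equation}\label{eq:L}
|\mathcal L(a_i,Z)-1|\le T^{-20}\ \text{ if }a_i\le\beta/2,\qquad\mathcal L(a_i,Z)\le T^2\ \text{ for all }i.
\end{equation}
We assume this, and that the seeds of $X^\circ$ lie in $\mathcal G$. Fix any perturbed run. Given that the flag is $1$, the exact posterior of $(\zeta,X^\circ)$ is the posterior $\pi_i^\circ$ of Step~2, reweighted by
\begin{equation}\label{eq:factor}
1\ \text{ on }\mathcal A,\qquad L^{-1}+(1-L^{-1})\mathcal L(a_i,y_i)\ \text{ on }\mathcal A^{\mathrm c}.
\end{equation}

\paragraph{The flag.}
Let $f_i$ and $\chi_i$ be the flag coordinates of $y_i$ and $m_i$. The factor \eqref{eq:factor} is at least $1/L$. It is at least $1/2$ when $a_i\le\beta/2$, because cloud coordinates never decrease. The Hermite blocks have squared norm at most $\Lambda^{-5}$. They also have mean zero: by symmetry for even degree, and because $\E\theta_r=0$ for odd degree. Restricting to $J=0$ and applying Jensen's inequality gives
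\begin{equation}\label{eq:flag}
\log\frac{\chi_i}{1-\chi_i}\ge a_if_i-\frac{a_i^2}2+\begin{cases}\log(p/5),&a_i\le\Lambda^2,\\-a_i^2/100,&a_i>\Lambda^2.\end{cases}
\end{equation}

We compare with the iterates $f_i'$ of the sampler for the scalar target $(1-p')\delta_0+p'\delta_1$, where $p'=p/10$. Its output is increasing in the seed, so it exceeds $p'$ on a half-line $(z_*,\infty)$. If this half-line has probability at most $p'/2$, the scalar target already proves the theorem. Otherwise $z_*\le\sqrt{6L}$, and the event $\{f_1>z_*+1/L\}$ has probability at least $p'/4$. Assume this event, and start $f'$ from $f_1-1/L$.

If $f_i'\le a_i/2$ for some $i$, this inequality persists and the output is at most $p'$. Hence $f_i'>a_i/2$ for all $i$. Since $p'/(1-p')\le p/5$, induction with \eqref{eq:flag} gives $f_i\ge f_i'+1/L>a_i/2+1/L$ while $a_i\le\Lambda^2$. Thus $\chi_i\ge0.9$ for $L^3\le a_i\le\Lambda^2$, and $f_i\ge0.8a_i$ at the first level above $\Lambda^2$. By \eqref{eq:flag} this inequality persists, and
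\begin{equation}\label{eq:flagon}
\chi_i\ge1-e^{-\Lambda^4/4}\qquad\text{whenever }a_i>\Lambda^2.
\end{equation}

\paragraph{The cloud.}
We prove by induction on $i$ that step $i$ is quiet and that, if $a_i\le2\beta$, the $X^\circ$-part of step $i$ has the form \eqref{eq:adm}. Assume this for all earlier steps.

If $a_i\le2\beta$, then $\mathcal L(a_i,y_i)=(1+O(T^{-20}))\mathcal L(a_i,Z)$. For $a_i\le\beta/2$, the factor \eqref{eq:factor} is therefore $1+O(T^{-20})$. For $\beta/2<a_i\le2\beta$, it is at most $2T^2$, and it differs from $1$ only on $\mathcal A^{\mathrm c}$, where $\pi_i^\circ(\mathcal A^{\mathrm c})\le e^{-L^2}$ by \eqref{eq:key}. In both cases \eqref{eq:pert} shows that, given flag $1$, the law of $X^\circ$ under $\widetilde\pi_i$ is within TV distance $O(T^{-18})$ of its law under $\pi_i^\circ$. Since $|X^\circ|\le3$, this and \eqref{eq:flagon} give \eqref{eq:adm}, with $\vartheta_i=\chi_i$ for $a_i\le\Lambda^2$ and $\vartheta_i=1$ afterwards.

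For every value of $a_i$, the bound \eqref{eq:cloud} and the lower bound $1/L$ on \eqref{eq:factor} give
\[
\widetilde\pi_i(X^{\mathsf c}=e_j)\le L\,\pi_i^\circ(\mathcal A^{\mathrm c})\exp\big(6L-0.4(a_i-\beta)^2\big)\le e^{-L^2/4}.
\]
The last inequality is immediate if $|a_i-\beta|\ge L$, and follows from \eqref{eq:key} otherwise. This completes the induction.

\paragraph{Conclusion.}
The flag of $m_T$ is $1-o(1)$ and its cloud block has norm $o(1)$, so $\mathrm{dist}(m_T,\mathcal S)\ge3/4$. The three groups of seeds are independent, so this holds on a set of seeds of probability $p_2\ge c_0p/50$. Lemma~\ref{lem:embed}, with $p_1=o(p)$, gives the claimed bound for every coupling.

The projected target lies in a union of $(M+1)(M'+1)$ subspaces of dimension at most $2N+3$. After rescaling to the unit ball,
\[
\log N_\varepsilon(\mathcal X)\le O(L^8\Lambda^{2n+10})+(2N+3)\log(3/\varepsilon)\le T^{1+\delta}\log(3/\varepsilon).
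\]
This proves Theorem~\ref{thm:lower}.\qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}\label{sec:upper}

Let $p_a$ be the density of $aX_0+Z$, let $\Sigma$ be the covariance of $\pi_{a,y}$, and put $\mmse(a)=\E_{p_a}\Tr\,\Sigma$.

\paragraph{One step.}
The map $\phi(y)=y+\Delta m(a,y)$ has Jacobian $I+\Delta a\Sigma\succeq I$. It is the gradient of a strongly convex function, hence a diffeomorphism. With $a'=a+\Delta$ and $m=m(a,y)$, Jensen's inequality gives
\[
\frac{p_{a'}(\phi(y))}{p_a(y)}=\int e^{\Delta\ip{y-ax}{x-m}-\Delta^2|x-m|^2/2}\pi_{a,y}(\mathrm dx)\ge e^{-(\Delta a+\Delta^2/2)\Tr\,\Sigma}.
\]
Let $\sigma_j$ be the eigenvalues of $\Sigma$, and let $\tau=a'^2-a^2\ge\Delta a$. Changing variables, and using $1-e^{-x}\le x$ and $x-\log(1+x)\le x^2/(1+x)$, we get
\[
\TV(\phi_\#p_a,p_{a'})\le\frac{\Delta^2}2\mmse(a)+\Delta a\,\E\sum_j\frac{\tau\sigma_j^2}{1+\tau\sigma_j}.
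\]
An observation at level $a'$ is equivalent to one at level $a$ together with one at level $\sqrt\tau$ with independent noise. Using the second observation through the best linear estimator shows that $\mmse(a')\le\E\sum_j\sigma_j/(1+\tau\sigma_j)$. Therefore
\begin{equation}\label{eq:onestep}
\TV(\phi_\#p_a,p_{a'})\le\frac{\Delta^2}2\mmse(a)+\Delta a\big(\mmse(a)-\mmse(a')\big).
\end{equation}

\paragraph{Summation.}
Here $\Delta_i=ha_i$ with $h=O(\log T/T)$. We may assume $h\le1$, since the theorem is trivial otherwise. With $a_0=0$, we have $ha_i^2/2\le a_i^2-a_{i-1}^2$. Also $\TV(p_0,p_{a_1})\le a_1$. Summing \eqref{eq:onestep} by parts gives
\[
\TV(p_{y_T},p_{a_T})\le\frac1T+2h\sum_{i}(a_i^2-a_{i-1}^2)\mmse(a_i)\le\frac1T+4h\,\mathsf I_T,\qquad\mathsf I_T=\mathsf I(X_0;a_TX_0+Z).
\]
The last step uses the monotonicity of $\mmse$ and the identity $\mathsf I_T=\frac12\int_0^{a_T^2}\mmse(\sqrt s)\,\mathrm ds$ of \citet{gsv}. The same two facts give $\mmse(a_T)\le2\mathsf I_T/a_T^2$. Since $m$ takes values in the unit ball,
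\[
\W_q(\pd,p_{Y_0})\le\sqrt{2\mathsf I_T}/a_T+2\big(T^{-1}+4h\,\mathsf I_T\big)^{1/q}.
\]
Finally, take any $X'$ with $\E|X_0-X'|^2\le D$ and $(X_0,X')$ independent of $Z$. The chain rule gives $\mathsf I_T\le\mathsf I(X_0;X')+\mathsf I(X_0;a_TX_0+Z\mid X')\le\mathsf I(X_0;X')+a_T^2D/2$. This proves Theorem~\ref{thm:upper}.

\paragraph{The corollary.}
For the upper bounds, take $a_T=T$ and $a_T=\sqrt{T/\log T}$ respectively. For the lower bounds, apply Theorem~\ref{thm:lower} with $\delta/2$ in place of $\delta$ and $p=k/T^{1+\delta}$. Quantizing the nonzero values of $X_0$ to a $1/T$-net gives
\[
R(D)\le R(T^{-2})\le p\log(e/p)+pT^{1+\delta/2}\log(3T)\le k.
\]
This yields the terms $k/T^{1+\delta}$. The choice $p=\min(D,1/2)$ gives $R(D)=0$ and yields the term $D$.\qed

\section{Discussion}

The probability flow ODE sampler adapts to low-dimensional structure, but in the worst case it pays for that structure almost linearly, even if only the coarse placement of mass is judged. This holds for all schedules and with exact scores. The cause is that a deterministic flow can magnify its own small discretization errors.

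Several questions remain. The matching rates of Corollary~\ref{cor} are for the rate--distortion notion of dimension. For the covering notion we have determined the complexity at constant accuracy, but not the dependence on $k$ when $T\gg k$. Our lower bound loses a factor $T^\delta$ and uses a polynomially large ambient dimension, and it would be good to remove both. Finally, the hard target depends on the grid. We do not know whether a randomly shifted grid, or a small amount of added noise, brings this sampler down to $\Ot(\sqrt k)$ steps.

\appendix
\section{Proof of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

We use a random projection, as in \citet{jl}. Let $\Pi\in\R^{d\times d_0}$ have independent $\mathcal N(0,1/d)$ entries, and let $Z'\sim\mathcal N(0,I_d)$ be independent of it. Then $Z=\sqrt d\,\Pi^\top Z'/|Z'|$ is standard Gaussian. By Bernstein's inequality and a union bound, with probability at least $1-T^{-4}$,
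\[
\max_{j,l}|(\Pi^\top\Pi-I)_{jl}|\le T^{-25},\qquad\big||Z'|/\sqrt d-1\big|\le T^{-25},\qquad\|Z\|_\infty\le2T.
\]
The sampler for $\Pi_\#\mu$ with seed $Z'$ has iterates $Z'+\Pi u_i$. Here $u_i=\sum_{l<i}\Delta_lm_l$, and $m_l$ is the posterior mean of the unprojected sample. In particular $\|u_i\|_1\le a_iT$. On the event above, the log-weight $a_i\ip{\Pi x}{Z'+\Pi u_i}-a_i^2|\Pi x|^2/2$ differs from $a_i\ip x{Z+u_i}-a_i^2|x|^2/2$ by at most $2T^{-23}(a_i+a_i^2)$. Thus $Z+u_i$ is a perturbed run.

On the same event, $\Pi$ changes the squared norm of any vector of $\ell_1$ norm at most $2T$ by at most $4T^{-23}$. So, with probability at least $p_2-T^{-4}$, the projected support lies in the ball of radius $2$ and the output $\Pi m_T$ is at distance at least $1/2$ from $\Pi\mathcal S$. By Fubini's theorem this holds for some fixed $\Pi$. Since $\PP(X_0\notin\Pi\mathcal S)\le p_1$, the lemma follows.

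\subsection{Proof of Lemma~\ref{lem:tune}}\label{app:tune}

\paragraph{Two estimates.}
Put $\varrho_i=U_i-V_i\zh_i$. Then $\zh_i=V_i^\top\varrho_i$, and $w_i=(\zh_i,\varrho_i)$ is the shortest solution of $[V_i,\,I_3]\,w=U_i$. By \eqref{eq:lin}, $w_i$ also solves $[V_{i+1},\,I_3]\,w=U_{i+1}$. Hence
\begin{equation}\label{eq:contract}
|w_{i+1}|\le|w_i|\le|U_{i_0}|.
\end{equation}
Moreover $P_{i+1}(\zh_{i+1}-\zh_i)=(V_{i+1}-V_i)^\top\varrho_i$. We have $V_{i+1}-V_i=E_iV_{i+1}$ with $E_i$ diagonal and $\|E_i\|\le(n+1)\Delta_i/a_i$. Therefore
\begin{equation}\label{eq:tail}
|\zh_{i+1}-\zh_i|\le\frac{(n+1)\Delta_i}{a_i\,\sigma_{\min}(V_{i+1})}|U_{i_0}|.
\end{equation}

\paragraph{The limiting system.}
In the variable $s=a/B\ge0$, consider
\[
U'=V'\zh,\qquad\zh=(I+V^\top V)^{-1}V^\top U,\qquad V(s)=\mathrm{diag}(s,s^n,s^{n+1})\Gamma.
\]
The continuous versions of \eqref{eq:contract} and \eqref{eq:tail} follow by passing to the limit in the Euler scheme. If $\Gamma$ has rank two, then $\sigma_{\min}(V(s))\ge s\,\sigma_{\min}(\Gamma)$ for $s\ge1$. So $\zh(s)\to Q(\Gamma)U(0)$ as $s\to\infty$, where $Q$ is continuous on the matrices of rank two.

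The flow sends $\mathcal N(0,I_3)$ to $\mathcal N(0,I_3+VV^\top)$, as one checks by differentiating the covariance. Then $\zh(s)$ has covariance $I-(I+V^\top V)^{-1}$, and so $QQ^\top=I_2$. Let $\nu$ be the cross product of the rows of $Q$. It is a unit vector with $Q\nu=0$. Its first coordinate, denoted $g(\Gamma)$, is the determinant of the last two columns of $Q$.

\paragraph{A sign change.}
Suppose first that $\gamma_0=0$ and $\det\Gamma_{\mathsf f}\ne0$. Then the first column of $Q$ vanishes, and the last two coordinates of $U$ evolve by an orientation-preserving linear flow. Hence
\begin{equation}\label{eq:sign}
g(\Gamma)=\operatorname{sign}\det\Gamma_{\mathsf f}.
\end{equation}

Next take $\gamma_0=(\epsilon,c)$ with $c>0$, and $\gamma_1=\gamma_2=(1,0)$. Write $z$ for the first coordinate of $U$, and $\zh=(f,\bar f)$. The identity $\zh=V^\top(U-V\zh)$ gives $(1+c^2s^2)\bar f=cs(z-\epsilon sf)$. Together with $z'=\epsilon f+c\bar f$, this yields
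\[
\big(z/\sqrt{1+c^2s^2}\big)'=\epsilon f(s)(1+c^2s^2)^{-3/2}.
\]
Start from $U(0)=\nu$. Then $|\zh|\le1$, $|U-V\zh|\le1$ and $\zh\to0$, so $z/s\to0$. Consequently
\begin{equation}\label{eq:g}
g(\Gamma)=z(0)=-\epsilon\int_0^\infty f(s)(1+c^2s^2)^{-3/2}\,\mathrm ds.
\end{equation}
At $\epsilon=0$ the system decouples, $\nu=(0,\nu_1,\nu_2)$, and $f=\pm f_0$ for a function $f_0$ that does not depend on $c$. It is not identically zero, since otherwise $s^n\nu_1+s^{n+1}\nu_2\equiv0$. Up to a positive factor, the integral in \eqref{eq:g} with $f=f_0$ equals
\[
\int_0^\infty e^{-x/c^2}\sqrt x\int_0^\infty f_0(s)e^{-xs^2}\,\mathrm ds\,\mathrm dx.
\]
By uniqueness of Laplace transforms, applied twice, this is nonzero for some $c>0$. By dominated convergence, $g(\Gamma)\ne0$ for this $c$ and some small $\epsilon\ne0$.

Now replace $\gamma_1$ by $(1,\epsilon')$, so that $\det\Gamma_{\mathsf f}=-\epsilon'$. For small $\epsilon'$ of the right sign, $g(\Gamma)$ and $\det\Gamma_{\mathsf f}$ have opposite signs. For $t\in[0,1]$, let $\Gamma^t$ be this matrix with $\gamma_0$ multiplied by $t$. By \eqref{eq:sign}, $g(\Gamma^0)g(\Gamma^1)<0$. The family $\Gamma^t$ depends only on $n$.

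\paragraph{The discrete system.}
Let $i_1$ be the first index with $a_i\ge A/2$. Uniformly in $t$, we have $\sigma_{\min}(V_i)^{-1}=O(s_i^{-n})$ when $1\le s_i\le2\Lambda$. By \eqref{eq:tail}, $Q_i$ varies by $O(S^{-n})$ over the range $S\le s_i\le2\Lambda$, for any $S\ge1$. As $T\to\infty$, both $s_{i_0}$ and the mesh in $s$ tend to zero. Also $\lambda_r=s^{n_r}(1+s^2/\Lambda^2)^{-n_r/2}\to s^{n_r}$ in $C^1$ on bounded intervals. Convergence of the Euler scheme on $[0,S]$, followed by $S\to\infty$, shows that $Q_{i_1}\to Q(\Gamma^t)$, uniformly in $t$ and in the grid.

By the intermediate value theorem, the last two columns of $Q_{i_1}$ are therefore linearly dependent for some $t$. Take $\Gamma=\Gamma^t$. Since $Q_{i_1}Q_{i_1}^\top=I+o(1)$, there is $v$ with $|v|=1+o(1)$ and $v^\top Q_{i_1}=(1,0,0)$. The variation bound with $S=\Lambda/2$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:capture}}\label{app:capture}

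Write $\tilde a=a(1+\ip{\gamma_0}\zeta/B)$, so that $|\tilde a-a|\le1$ for $a\le2b$. With expectation under the prior of $\zeta$, define
\[
W(a,y)=M^{-1}\E\,e^{\tilde ay-\tilde a^2/2},\qquad W^*(y)=M^{-1}e^{y_+^2/2}.
\]
The function $W$ is increasing and log-convex in $y$, and $W(a,y)\le W^*(y)\,\E e^{-(y_+-\tilde a)^2/2}$. We include the event of Lemma~\ref{lem:herm}(a) in $\mathcal G$. By Lemma~\ref{lem:herm}(c), for $i<i_0$ the code coordinates of the posterior mean are
\begin{equation}\label{eq:vel}
m_j^\circ(a_i,y_i)=\big(1+O(1/b)\big)\frac{W(a_i,y_{i,j})}{1+\sum_lW(a_i,y_{i,l})}.
\end{equation}
Below, $c_1,C_1,C_2$ are universal constants.

\paragraph{Low coordinates barely move.}
Let $c_1$ be small, and suppose $bW^*(Z_j)\le c_1$. Then for $i\le i_0$,
\begin{equation}\label{eq:low}
|y_{i,j}-Z_j|\le40W^*(Z_j)+T^{-8}.
\end{equation}
Indeed, while this holds we have $W(a_i,y_{i,j})\le2W(a_i,Z_j)$. Also $\sum_{i<i_0}\Delta_iW(a_i,Z_j)\le10W^*(Z_j)$, because $\Delta_i\le1$. So \eqref{eq:low} follows from \eqref{eq:vel} by induction.

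\paragraph{The seeds.}
Consider the event that, for some index $j_*$,
\begin{equation}\label{eq:seeds}
u:=b(Z_{j_*}-b)\in[C_1,C_1+1],\quad\sum_{j\ne j_*}\big(bW^*(Z_j)\big)^2\le c_1^2,\quad\sum_{j\ne j_*}W^*(Z_j)e^{-((Z_j)_+-b)^2/4}\le12.
\end{equation}
For fixed $j_*$, the density of $u$ is $(1+o(1))e^{-u}/(M\sqrt{2\pi})$ on bounded sets. The other seeds are all below $b-C_2/b$ with probability bounded away from zero. Given this, the two sums have means at most $4e^{-C_2}$ and $4$. For large $C_2$, Markov's inequality shows that both bounds hold with conditional probability at least $1/3$. The events for different $j_*$ are disjoint, so \eqref{eq:seeds} has probability bounded below by a universal constant. We also take $C_2$ large enough that $bW^*(b-C_2/b)\le c_1$.

\paragraph{A scalar recursion.}
Let $S(a)=1+\sum_{j\ne j_*}W(a,Z_j)$. The last bound in \eqref{eq:seeds} shows that $S$ is at most a universal constant on $[b,b+3]$. It also gives $|S'|=O(L)S$ on $[b-L,b+3]$: the terms with $|Z_j-b|\le5L$ have logarithmic derivative $O(L)$, and the other terms contribute $O(1)$ to $|S'|$. Put
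\[
x_i=y_{i,j_*},\qquad\phi_i(x)=\log\frac{W(a_i,x)}{S(a_i)},\qquad q_i(x)=\frac1{1+e^{-\phi_i(x)}}.
\]
By \eqref{eq:low} and \eqref{eq:seeds}, the motion of the low coordinates changes their total weight by $O(S/b)$. Before the window, $W(a_i,x_i)\le e^{-L^2/3}$ by induction, so $x$ enters the window at $b+u/b+O(T^{-8})$. In the window,
\begin{equation}\label{eq:scalar}
x_{i+1}=x_i+\Delta_i\big[(1+O(1/b))\,q_i(x_i)+O(T^{-9})\big].
\end{equation}
There $|x_i-b|\le2L$. For $|x-b|\le2L$ we have $\phi_i'(x)=(1+o(1))b$, $\phi_i(b)=O(L^2)$ and $\phi_{i+1}(x)-\phi_i(x)=O(L\Delta_i)$. Hence
\begin{equation}\label{eq:rise}
\phi_{i+1}(x_{i+1})-\phi_i(x_i)=(1+o(1))\,b\Delta_iq_i(x_i)\qquad\text{whenever }q_i(x_i)\ge L^2/b.
\end{equation}

For $a_i\in[b,b+1]$, the quantity $X=b(x_i-b)$ grows at a rate at least a universal constant times $\min(e^X,b)$. It thus rises from $l$ to $l+1$ in time at most $L^{-2}$ plus a universal constant times $e^{-l}+1/b$. If $C_1$ is large, $X$ reaches $2L$ before level $b+1$, and then $q_i(x_i)=1-O(1/T)$. So there is a first index $i_*$ in the window with $q_{i_*}(x_{i_*})>1-\eta$. It satisfies $a_{i_*}\le b+1$, and $i_*-1$ also lies in the window.

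\paragraph{Long steps are rarely taken in the middle of the switch.}
Call a step in the window \emph{long} if $\Delta_i\ge\Lambda^2/b$. Fix the seeds $Z_j$, $j\ne j_*$. We claim that, outside a set of $u$ of Lebesgue measure $o(1)$, every admissible run satisfies
\begin{equation}\label{eq:nomid}
q_i(x_i)\notin[\eta,1-\eta]\qquad\text{at every long step.}
\end{equation}

For $u\in[-C_2,C_1+2]$, let $\tilde x_i(u)$ enter the window at $b+u/b$ and follow $\tilde x_{i+1}=\tilde x_i+\Delta_iq_i(\tilde x_i)$. This sequence also obeys \eqref{eq:rise}. The function $F_i(u)=\phi_i(\tilde x_i(u))$ is increasing, with
\begin{equation}\label{eq:deriv}
F_i'(u)=(1+o(1))\prod_{l<i}\big(1+\Delta_lq_l'(\tilde x_l(u))\big),
\end{equation}
where $l$ runs over the window. The argument for \eqref{eq:low} gives $F_i(-C_2)<-\log\Lambda$. With $h=\log(1/\eta)$, define
\[
\mathcal I_i=\{u:|F_i(u)|\le h\},\qquad\mathcal I_i'=\{u:-\log\Lambda\le F_i(u)<-h\}.
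\]

Suppose a run has $q_i(x_i)\in[\eta,1-\eta]$. By \eqref{eq:rise}, $q_l(x_l)\le1-\eta$ for all $l\le i$. Shifting $x_l$ by $L/b^2$ in either direction then changes $\log q_l$ by at least $\eta L/(4b)$, which exceeds the relative error in \eqref{eq:scalar}. By induction, $x_l$ stays between $\tilde x_l(u-2L/b)$ and $\tilde x_l(u+2L/b)$, at distance at least $2L/b^2-O(T^{-8})$ from both. So $u$ is within $2L/b$ of $\mathcal I_i$. By \eqref{eq:count}, these margins have total length $o(1)$. It remains to show that $\sum_{i\text{ long}}|\mathcal I_i|=o(1)$.

Take $u\in\mathcal I_i'$ and $u'\in\mathcal I_i$, and compare the factors in \eqref{eq:deriv}. The function $q_l$ is convex where $\phi_l\le0$. So if $F_l(u')\le0$, the factor at $u$ is at most the factor at $u'$. By \eqref{eq:rise} and $F_i(u')\le h$, the remaining steps satisfy $\sum b\Delta_l\le3h$. Since $q_l'\le b/3$, their factors at $u$ have product at most $e^h$. Therefore $F_i'(u)\le(2/\eta)F_i'(u')$. If $\mathcal I_i$ is nonempty, then $F_i$ maps $\mathcal I_i'$ onto $[-\log\Lambda,-h)$, and hence
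\[
|\mathcal I_i|\le\frac{4h}{\eta(\log\Lambda-h)}|\mathcal I_i'|=O\Big(\frac{\log L}{\sqrt L}\Big)|\mathcal I_i'|.
\]
If $i$ is long and $u\in\mathcal I_i'$, then \eqref{eq:rise} gives $F_l(u)\ge\Lambda/4-\log\Lambda>0$ for all later $l$ in the window. So the sets $\mathcal I_i'$ of the long steps are disjoint subsets of a bounded interval. This proves the claim. We let $\mathcal G$ be the event of Lemma~\ref{lem:herm}(a) intersected with \eqref{eq:seeds}, with the exceptional values of $u$ removed.

\paragraph{Proof of (i).}
Since $\phi_{i_*-1}(x_{i_*-1})\le h$, we have $x_{i_*-1}=b+O(L^2/b)$. By \eqref{eq:nomid}, either step $i_*-1$ is not long or $q_{i_*-1}(x_{i_*-1})<\eta$. Thus $|x_{i_*}-b|\le2\Lambda^2/b+2\eta\Delta_{i_*-1}$. For $i_*\le l<i_0$, \eqref{eq:scalar} and \eqref{eq:rise} give
\[
|z_{l+1}-z_l|\le\Delta_l\big(2\eta e^{-b(a_l-a_{i_*})/3}+O(1/b)\big).
\]
Let $l_*$ be the last index with $a_l<a_{i_*}+\Lambda/b$. The steps from $i_*$ to $l_*-1$ have total length at most $\Lambda/b$, and the steps after $l_*$ contribute $O(1/b)$. Hence
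\[
|z_{i_0}-(b-a_{i_*})|\le3\Lambda^2/b+2\eta(\Delta_{i_*-1}+\Delta_{l_*}).
\]
Let $l$ be the longer of the steps $i_*-1$ and $l_*$. Then $z_{i_0}$ is within $4\Lambda^2/b+4\eta\Delta_l$ of $b-a_l$ or of $b-a_{l+1}$, which gives (i).

\paragraph{Proof of (ii).}
We have $x_{i_0}\ge b+0.8$ and $|z_{i_0}|\le L+1$. Suppose (ii) holds before step $i$. Then $x$ has since moved with velocity $1+O(\Lambda^{1/2}/B)$, and the other code coordinates have moved by at most $2T^{-8}$. So $x_i\ge b+0.8$ and $|x_i-\tilde a_i|=O(\Lambda^{3/2})$. Given $\zeta$, the weight of $J=j_*$ relative to $J=0$ is therefore
\[
M^{-1}e^{x_i^2/2-(x_i-\tilde a_i)^2/2}\ge e^{b/2}.
\]
For $j\ne j_*$ we have $y_{i,j}\le b+1\le\tilde a_i$, so the weight of $j$ can only increase when $\tilde a_i$ is replaced by $b+1$. By \eqref{eq:low} and \eqref{eq:seeds}, these weights sum to $O(1)$. This proves (ii) at step $i$.

\subsection{Proof of Lemma~\ref{lem:read}}\label{app:read}

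We use the notation of Appendix~\ref{app:tech}. Let $\zb_i=\E[\zeta\mid y_i]$ be the true posterior mean, and define
\[
U_{i_0}=(z_{i_0},\Xi_1(0),\Xi_2(0)),\qquad U_{i+1}=U_i+(V_{i+1}-V_i)\zb_i.
\]
We index the coordinates of $U_i$ by $0,1,2$. Note that $|U_{i_0}|\le3L$. By Lemma~\ref{lem:capture}(ii), $U_{i,0}=z_i+O(T^{-8})$. Define $\zh_i=P_i^{-1}V_i^\top U_i$ and $w_i=(\zh_i,U_i-V_i\zh_i)$. In Hermite block $r$, put
\[
\tau_i=(U_{i,r}-\Xi(0))/\sqrt N,\qquad\epsilon_{i,j}=\xi_{i,j}-\omega_i\Psi_{\tau_i}(g_j).
\]
We prove by induction that, for $i\ge i_0$ with $a_i\le2A$ and in both blocks,
\begin{equation}\label{eq:ind}
|w_i|\le4L,\qquad\max\nolimits_j|\epsilon_{i,j}|\le\Lambda^{1/4}(1+\lambda_r)/b^2.
\end{equation}
At $i_0$ this follows from Lemma~\ref{lem:herm}(c). Assume it up to step $i$, drop the index $i$, and mark step $i+1$ by a superscript $+$. Since $\lambda_r\le b/\Lambda$, we have
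\[
\epsilon_*:=\Lambda^{1/4}(1+\lambda_1+\lambda_2)/b=O(\Lambda^{-3/4}),\qquad|\tau|=\Ot\big((1+\lambda_r)/b\big),\qquad|\epsilon_j|\le1/b,\qquad|\xi_j|\le L+1.
\]

\paragraph{The posterior is nearly Gaussian.}
In terms of $\sigma=\lambda_r\ip{\gamma_r}\zeta=\sqrt N\,t$, the log-likelihood of block $r$ is $\ell(\sigma)=\sum_j\log(1+tH(\xi_j))$. Let $\sigma_0=\sqrt N\tau$. Expanding in $\epsilon_j$ and $\omega-1$, and using Lemma~\ref{lem:herm}(a), we obtain
\begin{align*}
\ell'(\sigma_0)&=\Xi(\tau)+\frac{\omega-1}{\sqrt N}\sum_jg_jH'(g_j)+\Ot(\epsilon_*)=\Xi(0)+\Ot(\epsilon_*),\\
\ell''(\sigma)&=-\frac1N\sum_j\psi(\xi_j,t)^2=-1+\Ot\big(\epsilon_*+|\sigma-\sigma_0|/b\big).
\end{align*}
In particular $\ell''\le-1/2$ on the whole support of $\zeta$, and $\ell'(\sigma)=U_r-\sigma+\Ot(\epsilon_*)$ when $|\sigma-\sigma_0|\le2L^2$.

By Lemmas~\ref{lem:capture}(ii) and~\ref{lem:herm}(b), the posterior density of $\zeta$ on the ball $|\zeta|\le\Lambda^{1/2}$ is proportional to $(1+O(T^{-7}))e^{-\Phi}$, where
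\[
\Phi(\zeta)=\tfrac12|\zeta|^2+\tfrac12\big(U_0-\lambda_0\ip{\gamma_0}\zeta\big)^2-\sum_{r=1,2}\ell_r\big(\lambda_r\ip{\gamma_r}\zeta\big).
\]
Write $|x|_P^2=x^\top Px$, and let $\mathcal K=\{\zeta:|\zeta-\zh|_P\le L^2\}$. By \eqref{eq:ind}, on $\mathcal K$ we have $|\zeta|\le2L^2$ and $|\sigma-\sigma_0|\le2L^2$. The quadratic $\frac12|\zeta|^2+\frac12|U-V\zeta|^2$ equals $\frac12|\zeta-\zh|_P^2$ up to a constant. Hence
\[
\Phi(\zeta)-\Phi(\zh)=\tfrac12|\zeta-\zh|_P^2+\Ot(\epsilon_*)\quad\text{on }\mathcal K.
\]
Since $\nabla^2\Phi\succeq P/2$, we also have $\Phi(\zeta)-\Phi(\zh)\ge\frac14|\zeta-\zh|_P^2-|\zeta-\zh|_P$ on the whole ball. It follows that $\mathcal K^{\mathrm c}$ has posterior probability at most $e^{-L^3}$, and that $|\zb-\zh|_P=\Ot(\epsilon_*)$. Now $\|P^{-1/2}\|=O(1/(1+\min(\lambda_1,\lambda_2)))$ and $\lambda_2=\Lambda\rho\lambda_1$. Therefore
\begin{equation}\label{eq:mean}
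|\zb-\zh|=\Ot(\Lambda^{5/4}/b).
\end{equation}

\paragraph{Propagating the first bound.}
The update of $U$ is \eqref{eq:lin} plus the error $EV^+x$, where $x=\zb-\zh$ and $E$ is the diagonal matrix from Appendix~\ref{app:tune}. This error has a preimage under $[V^+,\,I_3]$ of norm $O(\Lambda|x|\Delta/a)$. To see this, match its last two coordinates with $\zeta=\Gamma_{\mathsf f}^{-1}E_{\mathsf f}\Gamma_{\mathsf f}x$, where $E_{\mathsf f}$ is the lower $2\times2$ block of $E$, and match the first coordinate using $\lambda_0^+\le3\Lambda$.

Let $w^{\mathsf{lin}}$ correspond to the exact solution of \eqref{eq:lin} from $U_{i_0}$. By linearity, \eqref{eq:contract}, \eqref{eq:mean} and $\sum_{l=i_0}^i\Delta_l/a_l\le L$,
\begin{equation}\label{eq:track}
|w_{i+1}-w_{i+1}^{\mathsf{lin}}|=\Ot(\Lambda^{9/4}/b).
\end{equation}
In particular $|w_{i+1}|\le4L$.

\paragraph{Propagating the second bound.}
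On $\mathcal K$ we have $|t|=\Ot(\lambda/b)$ and $|t-\tau|=\Ot(1/b)$. Also $\tau^+-\tau=(\lambda^+/\lambda-1)\E[t\mid y]=\Ot((\lambda^+-\lambda)/b)$, and $\lambda^+-\lambda\le1$. Lemma~\ref{lem:herm}(b) and Taylor's formula give, respectively,
\begin{align*}
\xi_j^+&=\kappa\xi_j+(\tau^+-\tau)G(\xi_j,\tau)+\Ot\big((\lambda^+-\lambda)/b^2\big)+O(\Delta T^{-9}),\\
\omega^+\Psi_{\tau^+}(g_j)&=\kappa\omega\Psi_\tau(g_j)+(\tau^+-\tau)\,\omega^+G(\Psi_\tau(g_j),\tau)+\Ot\big((\lambda^+-\lambda)/b^2\big).
\end{align*}
The two coefficients of $\tau^+-\tau$ differ by $\Ot(1/b)$. Hence $|\epsilon_j^+|\le|\epsilon_j|+\Ot((\lambda^+-\lambda)/b^2)+O(\Delta T^{-9})$. Summing over the steps gives $|\epsilon_j^+|=\Ot((1+\lambda^+)/b^2)$. This closes the induction, because $\Lambda^{1/4}$ exceeds any fixed power of $L$.

\paragraph{Conclusion.}
If $A/2\le a_i\le2A$, then $|\zeta-\zh_i|=\Ot(\Lambda^{-n})$ on $\mathcal K$, and $\Lambda^{-n}\le2\Lambda^2/b$. By \eqref{eq:track} and Lemma~\ref{lem:tune}, every $\zeta\in\mathcal K$ satisfies $|\ip v\zeta-z_{i_0}|=\Ot(\Lambda^{9/4}/b)\le\Lambda^3/(2b)$. Since $\mathcal K^{\mathrm c}$ has posterior probability at most $e^{-L^3}$, the lemma follows.

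\section{Technical lemmas}\label{app:tech}

Fix a Hermite block $r$, and drop $r$ from $H_r$, $\theta_r$ and $\lambda_r$. Let $g_1,\dots,g_N$ be its seeds. Put
\[
\varsigma_i=\sqrt{1+a_i^2/A^2},\qquad\xi_{i,j}=y_{i,j}/\varsigma_i,\qquad t=\theta\rho^{n_r}=\lambda\ip{\gamma_r}\zeta/\sqrt N,
\]
\[
\psi(\xi,t)=\frac{H(\xi)}{1+tH(\xi)},\qquad G(\xi,t)=\frac{H'(\xi)}{n_r(1+tH(\xi))}.
\]
For $|\xi|\le L+1$ and $|t|\le\Lambda^{-1/3}$, these two functions and their derivatives of bounded order are $\Ot(1)$. For $|g|\le L$ and $|t|\le\Lambda^{-1/3}$, let $\Psi_t(g)$ solve $\partial_t\Psi=G(\Psi,t)$ with $\Psi_0=g$. Set
\[
\Xi(t)=\Xi_r(t)=\frac1{\sqrt N}\sum_{j:\,|g_j|\le L}\psi(\Psi_t(g_j),t),\qquad\kappa_i=\Big(1-\frac{\Delta_i^2}{A^2\varsigma_i^2\varsigma_{i+1}^2}\Big)^{1/2},\qquad\omega_i=\prod_{l<i}\kappa_l.
\]
By \eqref{eq:mesh}, $1-1/b\le\omega_i\le1$ for $a_i\le2A$.

\begin{lemma}\label{lem:herm}
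(a) With probability $1-o(1)$, the following hold in both blocks: $\max_j|g_j|\le L$; the sums over $j$ of $H(g_j)$, of $g_jH'(g_j)$ and of $H(g_j)^2-1$ are at most $L\sqrt N$ in absolute value; and $|\Xi(t)-\Xi(0)|=\Ot(|t|)$ uniformly for $|t|\le\Lambda^{-1/3}$.

(b) Suppose $a_i\le2A$ and $\max_j|\xi_{i,j}|\le L+1$. Then the likelihood of $\zeta$ given this block is proportional to $(1+O(T^{-9}))\prod_j(1+tH(\xi_{i,j}))$. A step \eqref{eq:adm} with $\vartheta_i=1$ reads
\[
\xi_{i+1,j}=\kappa_i\xi_{i,j}+h_i\,\E[tG(\xi_{i,j},t)\mid y_i]+O(\Delta_iT^{-9}),\qquad h_i=\frac{n_r\Delta_i}{a_i\varsigma_i\varsigma_{i+1}}.
\]
If $a_i\ge b$, then $h_i=(1+O(1/b))(\lambda(a_{i+1})/\lambda(a_i)-1)$.

(c) On the event in (a), every admissible run has $\xi_{i,j}=\omega_ig_j+O(b^{-2})$ for $i\le i_0$. For these $i$, the likelihood in (b) is constant in $\zeta$ up to a factor $1+O(1/b)$.
\end{lemma}

\begin{proof}
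(a) The bound on the maximum is a union bound. The three summands are centered, because $n_r\ge3$, so Chebyshev's inequality bounds the sums. The identity $(\varphi H')'=-n_r\varphi H$ shows that $\varphi(1+tH)$ solves the continuity equation with velocity $G$. Hence
\[
\E\,\Xi(t)=\sqrt N\int_{\Psi_t(-L)}^{\Psi_t(L)}H\varphi,
\]
and the first two derivatives of this function are $o(1)$. The variances of $\Xi'(t)$ and $\Xi''(t)$ are $\Ot(1)$. Thus $\E\sup|\Xi'|\le\E|\Xi'(0)|+\int\E|\Xi''|=\Ot(1)$, and Markov's inequality applies.

(b) Under the prior $\varphi$, the variable $x$ given $\xi$ is $\mathcal N(\rho\xi,1-\rho^2)$. Under this law, Mehler's formula and Gaussian integration by parts give
\[
\E H(x)=\rho^{n_r}H(\xi),\qquad\E[xH(x)]=\rho^{n_r+1}\xi H(\xi)+(1-\rho^2)\rho^{n_r-1}H'(\xi).
\]
Truncation at $|x|\le3L$ changes these expectations, and the normalization of the prior, by $O(e^{-L^2})$. This gives the likelihood, and also
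\[
\E[x\mid\xi,\zeta]=\rho\xi+\frac{n_r(1-\rho^2)}{\rho}\,tG(\xi,t)+O(e^{-L^2}).
\]
Now insert this into \eqref{eq:adm}, using $\rho=a_i/(A\varsigma_i)$ and $\kappa_i=(1+a_ia_{i+1}/A^2)/(\varsigma_i\varsigma_{i+1})$. The last claim follows from $\mathrm d\log\lambda/\mathrm da=n_r/(a\varsigma^2)$.

(c) Up to $i_0$, both $|t|$ and $\sum_ih_i\sup_\zeta|t|$ are $O(\sup_\zeta|\theta|\,\Lambda^{-3n_r})=O(b^{-2}\Lambda^{-3})$, since $n\ge6$. The steps with $\vartheta_i<1$ have $a_i\le\Lambda^2$, so in total they deviate from (b) by $\Ot(\Lambda^4/A^2)=O(b^{-2})$. The first claim follows by induction. It implies $\sum_jH(\xi_{i,j})=\Ot(b)$. So the log-likelihood is $\Ot(b|t|+Nt^2)+O(T^{-9})=O(1/b)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Aghapour and Bayraktar(2026)]{aghapour} A.~Aghapour and E.~Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.
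\bibitem[Benton et~al.(2024)]{benton} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem[Beyler and Bach(2025)]{beyler} E.~Beyler and F.~Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.
\bibitem[Biroli et~al.(2024)]{biroli} G.~Biroli, T.~Bonnaire, V.~De~Bortoli and M.~M\'ezard. Dynamical regimes of diffusion models. \emph{Nature Communications}, 15, 2024.
\bibitem[Chen et~al.(2026)]{settling} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S.~Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem[Diakonikolas et~al.(2017)]{dks} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
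\bibitem[Guo et~al.(2005)]{gsv} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 2005.
\bibitem[Hiro(2026)]{hiro} K.~Hiro. Intrinsic-dimension-dependent Wasserstein bounds for denoising diffusion probabilistic models. arXiv:2612.08948, 2026.
\bibitem[Ho et~al.(2020)]{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Jiao et~al.(2025)]{jiao} Y.~Jiao, N.~Li, C.~Cai and G.~Li. Are first-order diffusion samplers really slower? A fast forward-value approach. arXiv:2512.24927, 2025.
\bibitem[Johnson and Lindenstrauss(1984)]{jl} W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26, 1984.
\bibitem[Li et~al.(2024)]{lisharp} G.~Li, Y.~Wei, Y.~Chi and Y.~Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
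\bibitem[Li and Yan(2024)]{liyan} G.~Li and Y.~Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. \emph{NeurIPS}, 2024.
\bibitem[Liang et~al.(2025)]{liang} J.~Liang, Z.~Huang and Y.~Chen. Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982, 2025.
\bibitem[Pope et~al.(2021)]{pope} P.~Pope, C.~Zhu, A.~Abdelkader, M.~Goldblum and T.~Goldstein. The intrinsic dimension of images and its impact on learning. \emph{ICLR}, 2021.
\bibitem[Song et~al.(2021a)]{songddim} J.~Song, C.~Meng and S.~Ermon. Denoising diffusion implicit models. \emph{ICLR}, 2021.
\bibitem[Song et~al.(2021b)]{songsde} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Tanana(2021)]{tanana} A.~Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. \emph{Communications in Contemporary Mathematics}, 23, 2021.
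\bibitem[Tang and Yan(2025)]{tangyan} J.~Tang and Y.~Yan. Adaptivity and convergence of probability flow ODEs in diffusion generative models. arXiv preprint, January 2025.
\bibitem[Vardanyan and Dalalyan(2026)]{vardanyan} E.~Vardanyan and A.~Dalalyan. Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447, 2026.
\bibitem[Wang and Zhang(2026)]{wangzhang} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem[Xun and Price(2026)]{xun} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\end{document}
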